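\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\xc}{xc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\Large The Cost of Pruning and Listing Fractional Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing

\maketitle

\begin{abstract}
An LP relaxation of MAP inference fails when a fractional vertex scores better than every integral one. Lindgren, Dimakis, and Klivans showed that $M$ such confounding vertices can be pruned with $O(M)$ LP calls, and that listing the $M$ best vertices is NP-hard once $M$ is a power of the dimension. We determine the cost of both tasks under complexity assumptions. For general 0-1 programs, improving the pruning bound to $M^{1-\varepsilon}$ would beat exhaustive search for satisfiability with very wide clauses. Listing is intractable as soon as $M$ is unbounded, and the exponent of the known algorithm, which makes $O(m^{M-1})$ LP calls on $m$ constraints, is optimal. The listing bounds hold even for half-integral polytopes, although the problem is polynomial for 0-1 polytopes. It follows that the number of confounding vertices of a half-integral polytope cannot be estimated efficiently, even within an exponential factor.
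\end{abstract}

\section{Introduction}

The MAP problem asks for a configuration of highest probability in a graphical model. For every alphabet size and order of interaction, it can be written as a binary integer linear program (ILP)
\begin{equation}\label{ilp}
\max\ c^Tx \qquad \text{subject to} \qquad x \in P, \quad x \in \{0,1\}^n,
\end{equation}
where $P \subseteq [0,1]^n$ is a polytope given by $m$ linear constraints. We write $L$ for the length of the input. Dropping integrality gives the LP relaxation.

Lindgren, Dimakis, and Klivans \cite{ldk} measure the difficulty of \eqref{ilp} by its \textbf{confounding vertices}, the fractional vertices of $P$ that beat the integral optimum. We also count those that tie it, which only makes our lower bounds stronger. They prove that branch-and-bound solves \eqref{ilp} with $O(M)$ LP calls when there are $M$ confounding vertices.

They contrast this with the \textit{$M$-best LP problem}, which asks for $M$ distinct vertices of largest total value. Facet guessing solves it in polynomial time for constant $M$, and they show that it is NP-hard for $M = n^\varepsilon$. They also propose a way to estimate the number of confounding vertices when $P$ is \textit{half-integral}, meaning that all its vertices lie in $\{0,\frac12,1\}^n$, and they note that it can overcount.

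This leaves three places for improvement. Can pruning be sublinear in $M$? Can the best vertices be listed efficiently when $M$ grows slowly, say $M = \log n$? Does half-integrality make listing or counting tractable? Under complexity assumptions, the answer to each is no.

\textbf{Our contributions:}
\begin{itemize}
\item We show that the linear dependence on $M$ is optimal for general 0-1 programs. An algorithm of any kind with running time $M^{1-\varepsilon}\poly(L)$ would beat exhaustive search for CNF formulas with $N$ variables and width $N/\log^2 N$. The same improvement to the mixed integer bound of \cite{ldk} would do so for arbitrary circuits.

\item Our main result is that the $M$-best LP problem is NP-hard for half-integral polytopes, and W[2]-hard in the parameter $M$. For every fixed $M \geq 3$, the exponent $M-1$ of facet guessing is optimal unless exhaustive search can be beaten for CNF formulas. The approximation threshold is $\Theta(1/M)$, whereas hardness was previously known for ratio $n^\varepsilon/M$ on general polytopes.

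\item We prove an unconditional counterpart. Removing $k$ vertices from a polytope with $m$ constraints can force every extended formulation to have size $m^{\Omega(k)}$. This matches the upper bound of \cite{angulo} up to the constant in the exponent.

\item We show that the decision version of the $M$-best LP problem is W[P]-complete. This holds already for the confounding vertices of LDPC codes, and of pairwise models with three labels.

\item We show that it is NP-hard to tell whether a half-integral relaxation has at most $n^\varepsilon$ or at least $2^{n-n^\varepsilon}$ confounding vertices, even when the integral optimum is given.
\end{itemize}

\section{Background and Related Work}

Facet guessing was introduced for LP decoding \cite{feldman} in \cite{dgw}, and extended to general polytopes in \cite[Proposition 6]{angulo}. Given $j$ known vertices, any other vertex makes tight, for each of them, some constraint that is slack there. Trying all $m^j$ choices finds the next best vertex. Thus $O(m^{M-1})$ LP calls list the best $M$.

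For 0-1 polytopes, the method of \cite{murty, lawler} solves the $M$-best problem in time polynomial in $M$ and $L$; see \cite[Proposition 22]{angulo}. The work closest to ours is the NP-hardness for general polytopes in \cite[Theorem 11]{angulo} and its strengthening in \cite[Theorem 4]{ldk}. Both use the negative cycle construction of \cite{khachiyan, boros}. There the number of easy vertices grows with the size of the formula, and the resulting polytopes need not be half-integral. We keep the idea of hiding a hard vertex behind easy ones, but use a different construction. Placing hard vertices between two easy layers also appears in \cite[Theorem 18]{angulo}, where both layers are exponentially large.

Lower bounds on branch-and-bound trees go back to \cite{jeroslow}; see \cite{dey} for general disjunctions. Those bounds are unconditional but concern one class of algorithms. Ours are reductions and apply to all algorithms.

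We say that a satisfiability algorithm \textit{beats exhaustive search} if, for some fixed $\delta>0$, it runs in time $(2-\delta)^N$ times a polynomial in the input length, where $N$ is the number of variables. Subexponential algorithms for every fixed clause width were reported in 2026, so we do not use the Exponential Time Hypothesis or its strong form. As discussed in \cite{kundu}, those algorithms are not known to beat exhaustive search for unrestricted CNF formulas, or to give $\mathrm{FPT} = \mathrm{W}[1]$. Theorem \ref{prune} needs a somewhat stronger assumption, in which the width is $N/\log^2 N$. We know of no algorithm that refutes it.

For parameterized complexity see \cite{flum}. We have $\mathrm{FPT} \subseteq \mathrm{W}[1] \subseteq \mathrm{W}[2] \subseteq \mathrm{W[P]}$. Deciding whether $k$ sets from a given family cover a universe is NP-complete, and W[2]-complete in $k$. Deciding whether a circuit accepts an input with exactly $k$ ones is W[P]-complete. A problem with parameter $k$ is in W[P] if it can be solved in time $f(k)\poly(L)$ with $f(k)\log L$ nondeterministic bits, for a computable $f$.

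\section{Limits of Provable Integer Programming}

We begin with the pruning bound.

\begin{theorem}\label{prune}
Let $0<\varepsilon<1$. Suppose that an algorithm solves every feasible binary ILP with $M$ confounding vertices in time $(M+1)^{1-\varepsilon}\poly(L)$. Then satisfiability of CNF formulas with $N$ variables and width at most $N/\log^2 N$ can be decided in time $2^{(1-\varepsilon+o(1))N}$.
\end{theorem}

A sharper guarantee is given in \cite[Theorem 2]{ldk} for mixed integer programs with binary variables $x$ and continuous variables $z$. The \textit{pattern} of a vertex $(x,z)$ records whether each coordinate of $x$ is $0$, $1$, or fractional. If $S(V_C)$ is the set of patterns of confounding vertices, branch-and-bound makes $O(|S(V_C)|)$ LP calls. This bound is optimal under a weaker assumption.

\begin{theorem}\label{mip}
Let $0<\varepsilon<1$. Suppose that an algorithm solves every feasible, bounded mixed binary program in time $(|S(V_C)|+1)^{1-\varepsilon}\poly(L)$. Then satisfiability of a circuit $C$ with $N$ inputs can be decided in time $2^{(1-\varepsilon/2)N}\poly(|C|)$.
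\end{theorem}

All our constructions use the fact that, for a set $B$ of coordinates and $a \in \{0,1\}^B$, the distance
\[
\|x_B - a\|_1 = \sum_{v : a_v = 0} x_v + \sum_{v : a_v = 1} (1-x_v)
\]
is an affine function of $x$ on the unit cube.

\subsection{Proof of Theorem \ref{prune}}

We encode the formula by a polytope with only $2^{N+o(N)}$ vertices in total. To do so we cut faces off the cube at widely separated depths.

Let $C_1,\dots,C_r$ be the clauses, which we may take to be distinct and nonempty. The width bound gives $r = 2^{o(N)}$. Split the variables into $g = \lceil N/\ell \rceil$ blocks of size at most $\ell = \lceil \log^{3/2} N\rceil$. Let $B_j$ be the union of the blocks that meet $C_j$, so that $|B_j| = o(N)$. Put $\delta_j = (3N)^{-j}$. Let $P$ consist of the $x \in [0,1]^N$ with
\begin{equation}\label{cuts}
\|x_{B_j} - a\|_1 \geq \delta_j \qquad \text{for all $j$ and all $a \in \{0,1\}^{B_j}$ that falsify $C_j$.}
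\end{equation}
This system can be written in time $2^{o(N)}$, and its integral points are the satisfying assignments.

Let $x$ be a vertex, let $\hat x$ be a nearest 0-1 vector, and put $t_v = |x_v - \hat x_v|$ and $t(B) = \sum_{v \in B} t_v$. Call $j$ \textit{violated} if $\hat x$ falsifies $C_j$. Every violated $j$ has $t(B_j) \geq \delta_j$. Since $\delta_j < \frac12$, a tight constraint in \eqref{cuts} must have $a = \hat x_{B_j}$. So there is at most one for each $j$, and if there is one then $j$ is violated and $t(B_j) = \delta_j$.

Let $j_1 < \dots < j_s$ index the tight constraints in \eqref{cuts}. For each $i$ choose $v_i \in B_{j_i}$ with $t_{v_i} \geq \delta_{j_i}/N$. This exceeds $\delta_j$ for every $j > j_i$, so
\begin{equation}\label{triangular}
v_i \notin B_{j_{i'}} \qquad \text{for } i' > i.
\end{equation}
Hence the $v_i$ lie in distinct blocks, and $s \leq g$. A vertex with $s$ tight constraints besides those of the cube has at most $s$ fractional coordinates. Therefore $t$ vanishes outside $\{v_1,\dots,v_s\}$.

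We claim that $j_i$ is the smallest violated $j$ for which $B_j$ avoids $v_1,\dots,v_{i-1}$. It is such an index by \eqref{triangular}. A smaller one would have
\[
t(B_j) \leq t_{v_i} + \dots + t_{v_s} \leq N\delta_{j_i} < \delta_j,
\]
which is infeasible. So $\hat x$ and the sequence $(v_1,\dots,v_s)$ determine $j_1,\dots,j_s$. They then determine $x$, because the system $t(B_{j_i}) = \delta_{j_i}$ is triangular by \eqref{triangular}. Thus $P$ has at most $2^N(N+1)^g = 2^{N+o(N)}$ vertices.

Run the assumed algorithm on $P$, with any objective, for the time it is allowed on this many confounding vertices. The formula is satisfiable if and only if it returns a satisfying assignment. \qed

\subsection{Proof of Theorem \ref{mip}}

At the cost of a constant factor in size, assume that $C$ consists of binary AND and OR gates applied to literals. Choose a constant $\ell$ with $(1+\ell/2)^{1/\ell} \leq 2^{\varepsilon/2}$. After adding fewer than $\ell$ unused inputs, split the inputs into blocks of size $\ell$.

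The binary variables are the inputs $x$. Every literal and gate has a continuous variable in $[0,1]$. For a literal $\nu$ whose variable is in block $B$, impose
\begin{equation}\label{literal}
z_\nu \leq 3\|x_B - a\|_1 \qquad \text{for all $a \in \{0,1\}^B$ that falsify $\nu$.}
\end{equation}
For a gate $z$ with inputs $z', z''$, impose $z \leq z'$ and $z \leq z''$ if it is an AND, and $z \leq z'+z''$ if it is an OR. Maximize the output. For integral $x$, \eqref{literal} sets the false literals to zero and leaves the true ones free. The optimum is therefore $1$ if $C$ is satisfiable and $0$ otherwise.

Fix a vertex and a block $B$. A tight constraint in \eqref{literal} has $\|x_B-a\|_1 \leq \frac13$, so all the tight ones for $B$ use the same $a$. If $x_B$ had two fractional coordinates, we could move them slightly along a line, in both directions, with $\|x_B-a\|_1$ and all other variables fixed. This is impossible at a vertex. Each block thus has at most one fractional coordinate, and
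\[
|S(V_C)| \leq (2^\ell + \ell 2^{\ell-1})^{N/\ell} \leq 2^{(1+\varepsilon/2)N}.
\]
The theorem follows from $(1+\varepsilon/2)(1-\varepsilon) \leq 1-\varepsilon/2$. \qed

\section{The $M$-Best LP Problem for Half-Integral Polytopes}

We now show that allowing the single extra coordinate value $\frac12$ takes the $M$-best problem from polynomial time to the full cost of facet guessing.

\begin{theorem}\label{best}
The following hold for half-integral polytopes in $[0,1]^n$, given by $m$ constraints with integer coefficients of magnitude at most $n$, when the objective is a single coordinate.
\begin{enumerate}
\item[(a)] The $M$-best LP problem is NP-hard, and W[2]-hard in the parameter $M$.
\item[(b)] Fix $M \geq 3$ and $0<\varepsilon<1$. An algorithm with running time $m^{M-1-\varepsilon}\poly(n)$ would beat exhaustive search for unrestricted CNF formulas.
\item[(c)] For every computable unbounded function $\rho : \mathbb{N} \to \mathbb{N}$, it is W[2]-hard in the parameter $M$ to find at most $M$ vertices whose total value is at least $\rho(M)/M$ times the optimum.
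\end{enumerate}
\end{theorem}

Part (c) is tight. For a constant $\rho \leq M$ and a nonnegative objective, the $\rho$ best vertices achieve ratio $\rho/M$, and facet guessing finds them in polynomial time.

The reduction allows arbitrary padding of the dimension. So unless $\mathrm{FPT} = \mathrm{W}[2]$, there is no polynomial time algorithm for $M \leq \log n$, or for $M$ below any other computable function of $n$ that tends to infinity.

\subsection{Proof of Theorem \ref{best}}

We build a polytope with $k$ easy vertices, in which getting past the $i$th one requires choosing an item from the $i$th of $k$ lists.

\begin{definition}
A \textit{selection system} consists of a polytope $Q = \{y \in \mathbb{R}^d : Ay \leq b\}$ whose constraints include $0 \leq y \leq 1$, disjoint sets of coordinates $B_1,\dots,B_k$, lists $\mathcal{F}_i \subseteq \{0,1\}^{B_i}$, and a positive integer $\lambda$, such that:
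\begin{enumerate}
\item[(S1)] $\lambda\|a-a'\|_1 \geq 3$ for distinct $a,a' \in \mathcal{F}_i$;
\item[(S2)] for every vertex $y$ of $Q$ and every $a \in \mathcal{F}_i$, the value $\lambda\|y_{B_i}-a\|_1$ is $0$ or at least $1$.
\end{enumerate}
We allow $Q$ to be empty. A vertex $y$ of $Q$ is \textit{accepted} if $y_{B_i} \in \mathcal{F}_i$ for all $i$.
\end{definition}

Given a selection system, let $K$ be the cone of points $(y; q_0,\dots,q_k)$ that satisfy
\begin{align}
Ay &\leq q_0 b, \qquad q_0 \geq 0, \label{k1}\\
q_h - q_j &\leq q_0 && \text{for } 0 \leq h < j \leq k, \label{k2}\\
q_{i-1} - q_i &\leq \lambda\|y_{B_i} - q_0 a\|_1 && \text{for } 1 \leq i \leq k,\ a \in \mathcal{F}_i. \label{k3}
\end{align}
Since \eqref{k1} gives $0 \leq y \leq q_0$, the right side of \eqref{k3} is linear in $(y,q_0)$. Define
\[
P = K \cap \{q_0 + q_k = 1\}.
\]
Taking $h=0$ and $j=k$ in turn in \eqref{k2} shows that every coordinate of a point of $K$ lies in $[0,q_0+q_k]$. So $P$ lies in the unit cube, and $K$ is the cone over $P$. Besides the constraints from $Q$, it has $\sum_i |\mathcal{F}_i| + O(k^2)$ constraints.

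\begin{lemma}\label{layers}
The vertices of $P$ with $q_k > 0$ are exactly the following:
\begin{itemize}
\item the \emph{top} vertices $u_1,\dots,u_k$, where $u_i$ has $y=0$, $q_h = 0$ for $h<i$, and $q_h = 1$ for $h \geq i$;
\item the \emph{middle} vertices $(\frac12 y; \frac12,\dots,\frac12)$, one for each accepted vertex $y$ of $Q$.
\end{itemize}
\end{lemma}

The remaining vertices have $q_0=1$ and $q_k=0$. We call them \textit{bottom} vertices.

\begin{definition}
Let $\mathcal{F}_1,\dots,\mathcal{F}_k$ be families of subsets of a universe $U$. A \textit{cover} is a choice of one set from each family, with union $U$. After replacing each element by three copies, we assume that distinct sets differ in at least three elements. The \textit{covering system with padding $p$} has $\lambda = 1$, $B_i = \{i\}\times U$, the indicator vectors of $\mathcal{F}_i$ as its $i$th list, and
\[
Q = \Big\{y \in [0,1]^{[k]\times U} : \sum_{i=1}^k y_{ie} \geq 1 \text{ for all } e \in U\Big\} \times [0,1]^p .
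\]
\end{definition}

Here $Q$ is a product of 0-1 polytopes, so (S2) holds. Each cover gives $2^p$ accepted vertices, and there are no others.

\begin{lemma}\label{half}
For a covering system, $P$ is half-integral.
\end{lemma}

We first deduce the theorem and then prove the lemmas.

\begin{proof}[Proof of Theorem \ref{best}]
Take a covering system and maximize $q_k$. The top, middle, and bottom vertices have values $1$, $\frac12$, and $0$. There are always at least $k+2^p$ vertices. This is clear if there is a cover. If there is none, the bottom face is nonempty, because $P$ contains the point with all coordinates $\frac12$, and this face has $[0,1]^p$ as a factor.

(a) Given a set cover instance with budget $k$, let every $\mathcal{F}_i$ be its family of sets, and put $M=k+1$. An optimal list contains a middle vertex if and only if there is a cover.

(b) We split the variables as in \cite{pw}. Put $k=M-1$ and $p=0$, and divide the $N$ variables of a formula $\varphi$ evenly into $k$ groups. Let $U$ be the set of clauses. For each assignment to group $i$, put the set of clauses that it satisfies into $\mathcal{F}_i$. A cover exists if and only if $\varphi$ is satisfiable. We have $n = O(|\varphi|)$ and $m = O(2^{N/k}+|\varphi|)$. Building $P$ and finding its $M$ best vertices would take time $(2^{N/2} + 2^{(1-\varepsilon/k)N})\poly(|\varphi|)$.

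(c) Use the families from (a). Compute from $k$ an $M$ with $\rho(M) > 2k$, and take $2^p \geq M$. If there is a cover, the optimum is at least $M/2$. The approximate list then has value above $k$, so it contains a middle vertex. If there is no cover, no middle vertex exists.
\end{proof}

\begin{proof}[Proof of Lemma \ref{layers}]
On the face $q_0=0$ we have $y=0$, and the constraints reduce to $0 = q_0 \leq q_1 \leq \dots \leq q_k = 1$. This is a simplex with vertices $u_1,\dots,u_k$.

Let $x=(y;q)$ be a vertex with $\tau := q_0 > 0$ and $q_k>0$. For each $i$, since $x \neq u_i$, some constraint is tight at $x$ and slack at $u_i$. Inspecting the constraints at $u_i$ gives the following.
\begin{quote}
$(*)$ For each $i$, either \eqref{k2} is tight at $x$ for a pair with $h<i\leq j$, or \eqref{k3} is tight at $x$ for the index $i$. In the second case $q_{i-1} \geq q_i$.
\end{quote}

We claim that no constraint \eqref{k2} is tight. Otherwise choose a tight pair $(h,j)$ with $j-h$ maximal.

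Suppose that $j<k$, and apply $(*)$ with $i=j+1$. If $q_j \geq q_{j+1}$, then $(h,j+1)$ is tight. If a pair with $h' \leq j<j'$ is tight, then
\[
(q_h - q_{j'}) + (q_{h'} - q_j) = 2\tau.
\]
Each term is at most $\tau$, so $(h,j')$ is tight. Both cases contradict maximality, and hence $j=k$.

Suppose that $h>0$, and apply $(*)$ with $i=h$. If $q_{h-1} \geq q_h$, then $(h-1,j)$ is tight. If a pair with $h'<h\leq j'$ is tight, the same identity shows that $(h',j)$ is tight. Hence $h=0$. But tightness of $(0,k)$ means $q_k=0$. This contradiction proves the claim.

Put $\bar y = y/\tau \in Q$. By $(*)$ and the claim, for each $i$ there is an $a_i \in \mathcal{F}_i$ with
\begin{equation}\label{chain}
q_{i-1} - q_i = \tau\lambda\|\bar y_{B_i} - a_i\|_1 < \tau.
\end{equation}
By (S1) and the triangle inequality, no other constraint \eqref{k3} with index $i$ is tight.

Suppose that $\bar y$ is not a vertex of $Q$. Then it is the midpoint of distinct points $\bar y^+, \bar y^- \in Q$ that are as close to it as we like. Replace $y$ by $\tau\bar y^\pm$, keep $q_0=\tau$, and recompute $q_1,\dots,q_k$ from the equalities in \eqref{chain}. All other constraints in \eqref{k2} and \eqref{k3} were slack, so we obtain two points of $K$ with midpoint $x$. They have the same $q_0$ as $x$ and a different $y$, so they are not multiples of $x$. This is impossible, because $x$ spans an extreme ray of $K$.

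Thus $\bar y$ is a vertex of $Q$. Now (S2) and \eqref{chain} give $\bar y_{B_i}=a_i$ for all $i$. So $\bar y$ is accepted and $q_0=\dots=q_k=\frac12$.

Conversely, let $\bar y$ be accepted. The point $(\frac12\bar y;\frac12,\dots,\frac12)$ lies in $P$. Its tight constraints in \eqref{k1} force $y=q_0\bar y$, and those in \eqref{k3} then force $q_0=\dots=q_k$. With $q_0+q_k=1$ they determine the point, so it is a vertex.
\end{proof}

\begin{proof}[Proof of Lemma \ref{half}]
The top and middle vertices are half-integral by Lemma \ref{layers}. On the bottom face, \eqref{k2} is equivalent to $0 \leq q_h \leq 1$ for all $h$. This face is therefore the part of the unit cube, in the variables $y,q_1,\dots,q_{k-1}$, cut out by the covering constraints and \eqref{k3}.

Fix a bottom vertex. A tight constraint \eqref{k3} has $\|y_{B_i}-a\|_1 = q_{i-1}-q_i \leq 1$. By (S1), at most one is tight for each $i$. Apart from the bounds of the cube, each variable therefore occurs in at most two tight constraints. The variable $y_{ie}$ can occur in those for $e$ and for $i$, the variable $q_h$ in those for $h$ and $h+1$, and a padding variable in none.

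It follows that the fractional coordinates solve a nonsingular square system $D\xi=\beta$, where $\beta$ is integral and each column of $D$ has at most two nonzero entries, all equal to $\pm1$. It is well known that $2D^{-1}$ is then integral (see \cite{appa}). For completeness, let $\zeta$ be a row of $D^{-1}$. As $\zeta D$ is integral, each column gives a relation $\pm\zeta_r \pm \zeta_{r'} \in \mathbb{Z}$ or $\zeta_r \in \mathbb{Z}$. The vector with entries $\sin(2\pi\zeta_r)$ is thus in the left kernel of $D$. So it is zero, and $2\zeta$ is integral.
\end{proof}

\subsection{Removing the Best Vertices}

It is observed in \cite{ldk} that a cutting plane can create new confounding vertices. One could try to remove a set $X$ of vertices without creating any, by describing the convex hull $P_X$ of the others. Let $\xc(P_X)$ be the least number of inequalities in a linear system that projects onto $P_X$.

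Angulo et al.\ prove $\xc(P_X) \leq m^{|X|+1}$ in general, and $\xc(P_X) \leq n|X|(m+1)$ for 0-1 polytopes \cite[Propositions 6, 15, 17]{angulo}. Their exponential lower bounds on $\xc$ concern an implicitly given polytope, or the removal of a whole face. The next theorem needs no complexity assumption, and its implied constants are absolute.

\begin{theorem}\label{ef}
For every $k$ there are polytopes $P$ with arbitrarily many constraints $m$, and sets $X$ of $k$ vertices, such that $\xc(P_X) \geq m^{\Omega(k)}$. For infinitely many $k$ there are half-integral such polytopes with $\xc(P_X) \geq m^{\Omega(\sqrt{k})}$.
\end{theorem}

\begin{proof}
Let $X$ be the set of top vertices. The middle vertices span the face $q_k=\frac12$ of $P_X$. We arrange for this face to map affinely onto $\conv\{xx^T : x \in \{0,1\}^N\}$, whose extension complexity is at least $1.5^N$ \cite{kw}. Faces and affine images do not increase extension complexity, so $\xc(P_X) \geq 1.5^N$. Let $\ell \geq 1$ be any integer with $2^\ell \geq k$.

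For the first claim put $N=k\ell$. Let $Q$ be the binary local polytope of the complete graph on $N$ nodes, given by $0 \leq y \leq 1$ and $y_v+y_w-1 \leq y_{vw} \leq \min\{y_v,y_w\}$. It is half-integral \cite{padberg}. Split the node coordinates into blocks $B_1,\dots,B_k$ of size $\ell$, and take $\mathcal{F}_i=\{0,1\}^{B_i}$ and $\lambda=3$. This is a selection system, and its accepted vertices are the integral ones. Since $m \leq k2^\ell+O(k^2\ell^2) = 2^{O(\ell)}$, we have $1.5^N = m^{\Omega(k)}$.

For the second claim take $k=\binom{g}{2}$ with $g \geq 3$, and split $N=g\ell$ bits into $g$ blocks. Make one family for each pair of blocks, with one member for each assignment to its $2\ell$ bits. A \textit{conflict} is a pair of members of different families that disagree on a shared bit. Let $U$ be the set of conflicts. Represent a member $\alpha$ by the set of conflicts that involve another member of its own family.

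A conflict is uncovered exactly when both its members are chosen, so covers correspond to vectors $x \in \{0,1\}^N$. Every member $\alpha$ of family $i$ belongs to some conflict $e$, and $1-y_{ie}$ indicates that $\alpha$ is chosen. Each product $x_vx_w$ is a sum of such indicators, which gives the affine map. The covering system with $p=0$ has $m = O(k^3 16^\ell) = 2^{O(\ell)}$, so $1.5^N = m^{\Omega(\sqrt{k})}$.
\end{proof}

\section{Fractional Vertices of Codes and Three-Label Models}

Without the half-integrality requirement we obtain a complete classification, and the hard instances are standard inference relaxations.

The \textit{decoding polytope} of a binary code consists of the points of the unit cube whose restriction to each parity check is a convex combination of even-weight vectors \cite{feldman}. The \textit{local polytope} of a pairwise model has a distribution for each node and each edge, and requires each edge distribution to have its two node distributions as marginals.

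\begin{theorem}\label{wp}
Deciding whether a polytope has at least $M$ vertices of objective value at least $t$ is W[P]-complete in the parameter $M$. It remains so for decoding polytopes in which every bit and every check has degree at most three, and for local polytopes of pairwise models with at most three labels. In both cases we may assume that the all-zero configuration is the unique MAP configuration and that $t$ is its value.
\end{theorem}

In these instances every vertex being counted, other than the MAP configuration, is confounding.

\subsection{Proof of Theorem \ref{wp}}

\textit{Membership.} Order the vertices by value, breaking ties lexicographically. The first vertex of any face can be computed in polynomial time. The $j$th vertex of the polytope is the first vertex of a face defined by at most $j-1$ constraints: for each earlier vertex, take a constraint that is slack there and tight at the $j$th. Guess these constraints for all $j \leq M$, using $O(M^2\log m)$ bits. Compute the $M$ vertices, and check that they are distinct and have value at least $t$.

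\medskip\noindent
\textit{A selection system for circuits.} Suppose that we must decide whether a circuit with $r \geq 2$ inputs accepts an input of weight $k$. Put $\ell=\lceil\log_2 r\rceil$. Build a NAND circuit $C$ that reads $k$ indices of $\ell$ bits each, checks that they are valid and distinct, and evaluates the given circuit on the input they describe.

Let $Q$ have a variable in $[0,1]$ for each of the $d$ inputs and gates of $C$. Fix the output to $1$. For a gate $y$ with inputs $y',y''$, impose
\[
y \geq 1-y', \qquad y \geq 1-y'', \qquad y \leq 2-y'-y''.
\]
Let $B_i$ hold the bits of the $i$th index, let $\mathcal{F}_i=\{0,1\}^{B_i}$, and let $\lambda=3^d$. Each constraint row has $\ell_1$-norm at most $3$. By Cramer's rule the coordinates of a vertex have a common denominator of at most $3^d$, which gives (S2). Integral inputs force correct gate values, so the accepted vertices correspond to the satisfying assignments of $C$. As $2^\ell<2r$, the cone $K$ has a description of polynomial length.

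The function $\gamma = 2q_k-q_0$ is positive at the top and middle vertices of $P$, and negative at the bottom vertices.

\medskip\noindent
\textit{Reduction to sums.} We now use the encoding of linear systems of Pr\r{u}\v{s}a and Werner \cite{prusa}, applied to a cone so that the origin remains an integral solution. Write each inequality of $K$ as $\alpha^Tx+\sigma=\beta^Tx$, where $\alpha,\beta$ are nonzero vectors of nonnegative integers and $\sigma\geq0$ is a new variable. Compute both sides by repeated doubling and addition, and equate them. This takes polynomially many new variables and equations of the forms
\begin{equation}\label{sums}
z=z' \qquad\text{and}\qquad z+z'=z'',
\end{equation}
each on distinct variables. In the same way, compute the sum $w$ of all variables so far, and then $z_0=2w$. Finally, replace each variable by a chain of equal copies, so that every variable occurs in at most three equations.

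Since $K$ lies in the nonnegative orthant, the nonnegative solutions form a cone linearly isomorphic to $K$. On this cone every variable is at most $z_0$. The solutions in the unit cube therefore form a pyramid $R$, cut from the cone by $z_0\leq1$. Its vertices are the origin and one vertex for each vertex of $P$. The latter are fractional, because they have $w=\frac12$, and the sign of $\gamma$ on them is as it was on $P$.

\medskip\noindent
\textit{Codes.} Put a parity check on the variables of each equation \eqref{sums}. A check on two bits enforces $z=z'$. On the hull of $000,101,011,110$, the quantity $z+z'-z''$ is nonnegative. It vanishes exactly on the hull of the first three vectors, which is the set of solutions of $z+z'=z''$ in the cube. Let $\pi$ be the sum of these quantities over all additions. Then $\pi\geq0$ on the decoding polytope, and the face $\pi=0$ is $R$.

\medskip\noindent
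\textit{Pairwise models.} Make a binary node for each variable, and an edge for each equation $z=z'$. For each addition, make a node with labels $000,101,011$ and join it to its three variables. Let $\pi$ be the total mass that the edge distributions put on inconsistent pairs of labels. When $\pi=0$, the equations \eqref{sums} hold, each new node has distribution $(1-z'',z,z')$, and all edge distributions are determined. Every point of $R$ extends in this way. So the face $\pi=0$ is again a copy of $R$.

\medskip\noindent
\textit{The objective.} In both cases maximize $\gamma-\Lambda\pi$. We have $\gamma\leq2$ everywhere. At each vertex outside $R$, Cramer's rule bounds $\pi$ below by a positive number of polynomial bit length. Hence an integer $\Lambda$ of polynomial bit length makes the objective negative at all such vertices.

The all-zero configuration is now the unique MAP configuration, and its value is $0$. By Lemma \ref{layers}, the number of confounding vertices is $k$ plus the number of satisfying assignments of $C$. Take $t=0$ and $M=k+2$. \qed

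\section{Estimating the Number of Confounding Vertices}

To check the condition of \cite{ldk} on an instance, one would like an estimate of $M$ that is fast when $M$ is small. Their procedure branches on the values $0,\frac12,1$, and it can return points that are not vertices. No repair of it can work for all half-integral polytopes.

\begin{theorem}\label{count}
Fix $0<\varepsilon<1$. We are given a binary ILP in $n$ variables with a half-integral relaxation, its optimal integral solution, and an integer $k\leq n^\varepsilon$. It is NP-hard, and W[2]-hard in $k$, to distinguish exactly $k$ confounding vertices from at least $2^{n-n^\varepsilon}$.

Consequently, the number $M$ of confounding vertices cannot be estimated within a factor of $2^{n/3}$ in time $\poly(M,L)$ unless $\mathrm{P}=\mathrm{NP}$, or in time $f(M)\poly(L)$ for a computable $f$ unless $\mathrm{FPT}=\mathrm{W}[2]$.
\end{theorem}

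\begin{proof}
Take the covering system of a set cover instance with budget $k$, and maximize $2q_k-q_0$ over
\[
\{(x,z) : x\in K,\ 2z=q_0+q_k\leq1\}.
\]
The vertices of this polytope are the origin and the points $(v,\frac12)$ for the vertices $v$ of $P$. It is half-integral by Lemma \ref{half}, and the origin is its only integral point. The confounding vertices come from the top and middle vertices of $P$, so there are $k$ of them plus $2^p$ for each cover.

The dimension is $n=n_0+p$, where $n_0=k|U|+k+2$. Choose $p$ so that $n=\lceil n_0^{1/\varepsilon}\rceil$. Then $k\leq n^\varepsilon$ and $p\geq n-n^\varepsilon$, which proves the first claim.

For the second, run the estimator for the time it is allowed when $M=k$. For large $n$, it halts with an estimate of at most $k2^{n/3}$ if and only if there is no cover.
\end{proof}

A half-integral vertex is determined by its pattern, so Theorem \ref{count} also applies to $|S(V_C)|$. These instances also show how far apart pruning and listing can be, since a single branch on $z$ removes every confounding vertex.

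Our results have two limits. The programs in Theorems \ref{prune} and \ref{mip} are not local polytopes, so those theorems do not rule out sublinear pruning for graphical models. Also, none of our reductions produces an Ising model. For the enumeration question that \cite{ldk} asks about such models, we have shown that an efficient algorithm for listing the best vertices must use more than half-integrality, and cannot extend to three labels, unless $\mathrm{FPT}=\mathrm{W}[2]$.

\end{document}
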